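# THE UNIFORM CLT AND THE MARCUS–PISIER THEOREM FOR TRIGONOMETRIC MARTINGALE DIFFERENCE ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the martingales obtained by compensating sums $\sum\xi_j\chi_j(t)$ with adapted integrable coefficients and adapted characters. Here $t$ ranges over a compact neighborhood of zero in a second countable locally compact abelian group. We prove a maximal inequality in terms of the entropy of the observed random metric. Equivalently, the symmetrization inequality holds for these martingales. The expected supremum is also at most a constant times that of a symmetrized sum of independent terms with the same marginal laws. The main tool is a submodular form of the entropy integral. We deduce a uniform CLT under Lindeberg, covariance, spectral tightness and entropy conditions, with no Lipschitz condition on the conditional variances. Finally, we extend the Marcus–Pisier theorem to martingale differences: if $\sup E|\xi_j|^2<\infty$, $\inf E|\xi_j|>0$, and $a_j,\chi_j$ are nonrandom, then $\sum a_j\xi_j\chi_j$ converges uniformly almost surely if and only if $\sum\pm a_j\chi_j$ does.

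## 1. Introduction

This paper concerns uniform limit theorems for martingales built from characters. The basic examples are the Fourier series $\sum\xi_je^{ijt}$ with martingale difference coefficients, and the martingale part of the empirical characteristic function of a dependent sample.

For independent summands the theory is well understood. Marcus and Pisier [16] characterized uniform convergence of random Fourier series by an entropy integral. Marcus [15] and Csörgő [6] settled the CLT for the empirical characteristic function. Heavy tails are treated in Marcus and Pisier [17] and Talagrand [22, Chapter 7], and general index sets in Ziegler [25]. The common first step is symmetrization: one attaches independent signs to the summands, conditions on the summands, and chains in the resulting random metric.

For martingales, the random metric is usually assumed to be dominated by a fixed one. See Levental [13] and Nishiyama [18] for uniform CLTs of this kind. Bounded martingale differences are sub-Gaussian, so the Marcus–Pisier condition on the numbers $\|\xi_j\|_\infty$ is sufficient for uniform convergence; see Pisier [19]. Cohen and Cuny [5] give explicit sufficient conditions for bounded martingale differences.

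Our starting point is Bae, Jun and Levental [3], who seek a martingale version of Ziegler's theorem. They point out that symmetrization is unavailable, and they assume a Lipschitz condition on the conditional variances. Their argument ends with a net for the observed metric $d_n$ and the bound $|S_n(h)|\le d_n(h,g)+|S_n(g)|$. That bound lacks a factor equal to the square root of the number of summands, and we do not use their results.

In fact, observed entropy cannot control martingales over general classes. Given independent signs $r_j$, choose points $x_j$ predictably by bisection, so that some half-line contains exactly those $x_j$ with $r_j=1$. Then $E\sup_t\sum_{j\le n}r_j1_{\{x_j\le t\}}=n/2$, while the observed entropy integral is of order $\sqrt n$; see [21].

We show that for characters the observed entropy does control the martingale. There are two steps.

The first is a chaining argument by Haar averages, which works in a random metric. Block, Dagan and Rakhlin [4] use a fixed majorizing measure in a related way for dyadic martingales. This step leaves us with the entropy of an unobserved tangent sequence.

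The second step removes the tangent sequence. We replace the entropy integral by an equivalent integral of mutual information, which is a submodular function of the summands. The information bounds come from Yang and Barron [23] and Haussler and Opper [9], and submodularity of information is well known [11]. Our comparison argument is of the kind used for correlation and adaptivity gaps in optimization [1, 8]. Information quantities have been related to Gaussian suprema before; see [2, 14, 24].

Let $G$ be a second countable locally compact abelian group with dual $\Gamma$, and let $K$ be a compact symmetric neighborhood of $0$. Normalize the Haar measure $\lambda$ by $\lambda(K)=1$. Write $2K=K+K$, $3K=2K+K$, and $\|f\|_K=\sup_K|f|$.

A *term* is a pair $z=(a,\chi)\in\mathbb C\times\Gamma$, which we also regard as the function $z(t)=a\chi(t)$. For a finite or infinite list $A=(z_j)$ of terms, put
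$$\sigma(A)=\Big(\sum_j|a_j|^2\Big)^{1/2},\qquad d_A(s,t)=\Big(\sum_j|z_j(s)-z_j(t)|^2\Big)^{1/2}.$$
The pseudometric $d_A$ is translation invariant, and $d_A\le2\sigma(A)$. Let $N(\epsilon,d)$ be the least number of closed $d$-balls of radius $\epsilon$, centered in $K$, that cover $K$. Define
$$J(\delta,d)=\int_0^\delta[\ln N(\epsilon,d)]^{1/2}d\epsilon,\qquad J(d)=J(\infty,d),\qquad \Lambda(A)=\sigma(A)+J(d_A).$$
The functional $\Lambda$ is homogeneous in the coefficients and increases when terms are added.

Throughout, $(r_j)$ are Rademacher variables independent of everything else, and $E_j$ is conditional expectation given $\mathcal E_j$. Positive constants $c,C$ depend only on $(G,K)$ and may change at each occurrence. The constant $C_p$ also depends on $p$.

We use the Marcus–Pisier theorem in the following form; see [16, Chapter I] and [12, Chapter 13]. For every nonrandom finite list,
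$$c\,\Lambda(A)\le E\Big\|\sum_jr_jz_j\Big\|_K\le C\Lambda(A).\tag{1}$$
For a nonrandom infinite list, $\sum r_jz_j$ converges uniformly on $K$ almost surely if and only if $\Lambda(A)<\infty$. Repeated characters are allowed, since grouping them gives independent symmetric coefficients with comparable $L_1$ and $L_2$ norms.

Our goal is to extend both halves of (1) to martingales and to derive the corresponding limit theorems.

## 2. The main results

Let $X=(X_1,\dots,X_n)$ be a list of random terms $X_j=(\xi_j,\chi_j)$, adapted to a filtration $(\mathcal E_j)$, with $E|\xi_j|<\infty$. Define
$$S_k(t)=\sum_{j\le k}\big(X_j(t)-E_{j-1}X_j(t)\big),\qquad M=\max_{k\le n}\|S_k\|_K.$$
We compute $E_{j-1}X_j(t)$ from a regular conditional law, so that $S_k$ is continuous. If $\chi_j$ is predictable and $E_{j-1}\xi_j=0$, then $S_k=\sum_{j\le k}\xi_j\chi_j$.

Let $X^*$ be a list of *independent* terms such that $X_j^*$ has the law of $X_j$. When the $\xi_j$ are square integrable, put $\bar\sigma^2=E\sigma(X)^2$ and $\bar d^{\,2}=Ed_X^2$. The maximal inequality reads as follows.

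**Theorem 1.** *Let $X$ be a finite adapted list with integrable coefficients.*

*(a) For $1\le p<\infty$,*
$$EM^p\le C_p\,E\Lambda(X)^p\le C_p\,E\Big\|\sum_jr_jX_j\Big\|_K^p.$$

*(b) For $0<y\le\infty$, we have $E(\Lambda(X)\wedge y)\le C\,E(\Lambda(X^*)\wedge y)$. In particular,*
$$EM\le C\,E\Big\|\sum_jr_jX_j^*\Big\|_K.$$

*(c) If $\bar\sigma<\infty$, then*
$$EM^2\le C\,E\Lambda(X)^2\le C\big(\bar\sigma+J(\bar d)\big)^2.$$

A stopped version will be useful. Fix $y>0$, and let $\tau$ be the first $k$ with $\Lambda(X_1,\dots,X_k)>y$. Let $X^\tau$ be the list with coefficients $\xi_j1_{\{j\le\tau\}}$. Its compensated sums are $S_{k\wedge\tau}$. By (1) and the triangle inequality,
$$\Lambda(X^\tau)\le C\big(y+\max_j|\xi_j|\big).\tag{2}$$
Hence Theorem 1(a) gives, for $x>0$,
$$P(M>x)\le P(\Lambda(X)>y)+\frac Cx\big(y+E\max_j|\xi_j|\big).\tag{3}$$

Now consider an array of terms $X_{nj}=(\xi_{nj},\chi_{nj})$, $j\le j(n)$, whose $n$th row is adapted to $(\mathcal E_{nj})_j$. For the rest of this section, write
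$$V_{nj}(t)=X_{nj}(t)-E_{n,j-1}X_{nj}(t),\qquad S_n=\sum_{j\le j(n)}V_{nj}.$$
Let $d_n$, $d_n^*$ and $\bar d_n$ be the pseudometrics $d_X$, $d_{X^*}$ and $\bar d$ of the $n$th row. The mean spectral measure of that row is
$$\mu_n(B)=\sum_jE\big[|\xi_{nj}|^21_{\{\chi_{nj}\in B\}}\big],\qquad B\subset\Gamma.$$
Weak convergence is understood in the separable Banach space $C(K)$ of continuous complex functions.

**Theorem 2.** *Suppose that the measures $\mu_n$ are bounded and tight, and that*
$$\sum_jE\big[|\xi_{nj}|^21_{\{|\xi_{nj}|>\delta\}}\big]\to0\quad\text{for every }\delta>0.\tag{4}$$
*Suppose that, for all $s,t\in K$, there are constants with*
$$\sum_jE_{n,j-1}V_{nj}(s)\overline{V_{nj}(t)}\to^Pc_1(s,t),\qquad\sum_jE_{n,j-1}V_{nj}(s)V_{nj}(t)\to^Pc_2(s,t).\tag{5}$$
*Suppose finally that, for one of the three choices $\rho_n=d_n$, $\rho_n=d_n^*$, $\rho_n=\bar d_n$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(J(\delta,\rho_n)>\gamma\big)=0\quad\text{for every }\gamma>0.\tag{6}$$
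*Then $S_n\Rightarrow Z$ in $C(K)$, where $Z$ is centered Gaussian with $EZ(s)\overline{Z(t)}=c_1(s,t)$ and $EZ(s)Z(t)=c_2(s,t)$.*

*Proof.* We have $|V_{nj}(t)|\le|\xi_{nj}|+E_{n,j-1}|\xi_{nj}|$. By Jensen's inequality for $(x-\delta)_+^2$, condition (4) passes to this upper bound. The finite dimensional distributions therefore converge, by (5) and the martingale CLT [20, Theorem VIII.1].

To prove tightness, choose compact sets $L_m\subset\Gamma$ with $\sup_n\mu_n(L_m^c)\le m^{-4}$. Let $A_{nm}$ be the $n$th row with coefficients $\xi_{nj}1_{\{\chi_{nj}\notin L_m\}}$, and let $H_{nm}$ be its compensated sum. Then $E\sigma(A_{nm})^2\le m^{-4}$. We claim that
$$\lim_m\limsup_nE\big(\Lambda(A_{nm})\wedge1\big)=0.$$
Outside an event of probability at most $m^{-2}$, we have $\Lambda(A_{nm})\le1/m+J(2/m,d_n)$. This proves the claim when $\rho_n=d_n$. When $\rho_n=d_n^*$, apply the same bound to $A_{nm}^*$ and use Theorem 1(b). When $\rho_n=\bar d_n$, Theorem 1(c) gives $E\Lambda(A_{nm})\le C(m^{-2}+J(2m^{-2},\bar d_n))$.

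It follows from (3) that
$$\lim_m\limsup_nP(\|H_{nm}\|_K>x)=0\quad\text{for every }x>0.$$
It remains to show that $(S_n-H_{nm})_n$ is tight for fixed $m$.

Take a continuous probability density $\phi$ supported in $K$, with support so small that $|\hat\phi|\ge1/2$ on $L_m$. Let $R_n$ be the compensated sum with coefficients $\xi_{nj}1_{\{\chi_{nj}\in L_m\}}/\hat\phi(\chi_{nj})$. Then $S_n-H_{nm}=\phi*R_n$, and $E|R_n(t)|^2\le4\mu_n(\Gamma)$ for all $t$. So $R_n$ is bounded in probability in $L_2(2K)$. By the Arzelà–Ascoli theorem, convolution with $\phi$ is a compact operator from $L_2(2K)$ to $C(K)$. This proves tightness. $\square$

**Remark 1.** (1) For the trivial group, Theorem 1(a) is the upper Burkholder–Davis–Gundy inequality. Scalar comparisons of type (b) are due to de la Peña [7].

(2) Orthogonality cannot replace the martingale property. If $U$ is uniform on $[0,2\pi]$, the variables $\xi_j=e^{ijU}$ are orthonormal. Yet $\sup_t|\sum_{j\le n}\xi_je^{ijt}|=n$, while $\Lambda$ is of order $\sqrt{n\ln n}$.

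For stationary sequences, Theorem 2 needs only a condition on the marginal law.

**Corollary 1.** *Let $\vartheta$ be an invertible ergodic measure preserving transformation, and let $\mathcal E_j=\vartheta^{-j}\mathcal E_0$ be increasing. Let $(\xi_0,Y_0)\in\mathbb C\times\mathbb R^m$ be $\mathcal E_0$-measurable with $E|\xi_0|^2<\infty$, and put $(\xi_j,Y_j)=(\xi_0,Y_0)\circ\vartheta^j$. Let $K=[-1,1]^m$ and*
$$d(s,t)^2=E\big[|\xi_0|^2|e^{i\langle s-t,Y_0\rangle}-1|^2\big].$$
*If $J(d)<\infty$, then*
$$\frac1{\sqrt n}\sum_{j=1}^n\Big(\xi_je^{i\langle t,Y_j\rangle}-E_{j-1}\big[\xi_je^{i\langle t,Y_j\rangle}\big]\Big)$$
*converges weakly in $C(K)$ to a centered Gaussian process.*

*Proof.* Here $\mu_n$ does not depend on $n$, and $\bar d_n=d$. Condition (4) follows from dominated convergence, and (5) from the ergodic theorem. $\square$

For independent $Y_j$ with their natural filtration and $\xi_j=1$, the condition $J(d)<\infty$ is necessary [6, 15]. Thus the exact condition for independent samples suffices for the martingale part under arbitrary stationary ergodic dependence.

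## 3. Proof of the maximal inequality

We first relate covering numbers to Haar measure. We then construct the submodular functional, and finally carry out the chaining.

**Lemma 1.** *There is a constant $\kappa=\kappa(G,K)$ with the following property. If $d$ is a continuous invariant pseudometric and $B(\epsilon)=\{u\in2K:d(0,u)\le\epsilon\}$, then*
$$\lambda(B(\epsilon))\ge\frac1{N(\epsilon,d)},\qquad\lambda(B(\epsilon/4))\le\frac\kappa{N(\epsilon,d)}.$$

*Proof.* The first bound holds because $N(\epsilon,d)$ translates of $B(\epsilon)$ cover $K$.

For the second, put $B'=K\cap B(\epsilon/2)$. A maximal subset of $K$ with mutual distances greater than $\epsilon$ has at least $N(\epsilon,d)$ points. The translates of $B'$ by these points are disjoint subsets of $2K$. Hence $\lambda(B')\le\lambda(2K)/N(\epsilon,d)$.

Choose a neighborhood $U$ of $0$ with $U-U\subset K$, and cover $2K$ by $q$ translates of $U$. If one of them meets $B(\epsilon/4)$ at $u_0$, then its intersection with $B(\epsilon/4)$ lies in $u_0+B'$. So we may take $\kappa=q\lambda(2K)$. $\square$

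Let $T$ be uniform on $K$, and let $\alpha>0$. To each entry $z$ of a nonrandom finite list $A$, attach the observation
$$O_z=z(T)+\alpha g_z.$$
The $g_z$ are independent standard Gaussian vectors in $\mathbb R^2=\mathbb C$, independent of $T$. Let $I_A(\alpha)$ be the mutual information between $T$ and $O_A=(O_z)_{z\in A}$. Define
$$\Psi(A)=\sigma(A)+\int_0^\infty I_A(\alpha)\,d\alpha.$$
This is a Borel function of the list, and it does not depend on the order of the terms.

**Lemma 2.** *(a) If $A$ is a random list of fixed finite length, with $E\sigma(A)^2<\infty$ and $\bar d^{\,2}=Ed_A^2$, then $E\Psi(A)\le E\sigma(A)+3J(\bar d)$.*

*(b) For every finite list, $c\Lambda(A)\le\Psi(A)\le3\Lambda(A)$.*

*Proof.* For a pseudometric $d$, put $e(x)=\inf\{\epsilon>0:\ln N(\epsilon,d)\le x\}$. By Fubini's theorem,
$$\int_0^\infty e(x)x^{-1/2}dx=2J(d).\tag{7}$$
Let $p_t$ be the density of $O_A$ given $T=t$. The relative entropy of $p_s$ with respect to $p_t$ is $d_A(s,t)^2/(2\alpha^2)$, and
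$$\int\sqrt{p_sp_t}=\exp\big(-d_A(s,t)^2/(8\alpha^2)\big).$$

(a) Take $d=\bar d$. Let $\pi$ be a Borel nearest point map from $K$ to a minimal $\epsilon$-net. Let $q$ be the average of $p_u$ over the points $u$ of the net. The mutual information is at most the mean relative entropy of $p_T$ with respect to $q$. Since $q\ge p_{\pi t}/N(\epsilon,\bar d)$,
$$EI_A(\alpha)\le\ln N(\epsilon,\bar d)+\int_K\frac{Ed_A(t,\pi t)^2}{2\alpha^2}\,dt\le\ln N(\epsilon,\bar d)+\frac{\epsilon^2}{2\alpha^2}.$$
Choosing $\epsilon=\alpha\sqrt x$ shows that $EI_A(\alpha)\le3x/2$ whenever $\alpha>e(x)/\sqrt x$. Integration over level sets and (7) now give $\int EI_A\le3J(\bar d)$.

(b) The upper bound is the nonrandom case of (a). For the lower bound, take $d=d_A$. Apply the variational inequality for relative entropy to the conditional law of $T$ given $O_A$, with test function $\frac12\ln p_t(O_A)$. Jensen's inequality then gives
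$$I_A(\alpha)\ge-E\ln\int_K\Big(\frac{p_s(O_A)}{p_T(O_A)}\Big)^{1/2}ds\ge-\int_K\ln\Big(\int_Ke^{-d(s,t)^2/(8\alpha^2)}ds\Big)dt.$$
Suppose that $\alpha<e(x)/\sqrt x$, and put $\epsilon=\alpha\sqrt x$. Then $N(\epsilon,d)>e^x$. By Lemma 1, the inner integral is at most $\kappa e^{-x}+e^{-x/128}$. Hence $I_A(\alpha)\ge x/256$, provided $x\ge x_0:=256\ln(1+\kappa)$.

Since $e(x)\le2\sigma(A)$, we obtain
$$256\int_0^\infty I_A(\alpha)\,d\alpha\ge\int_{x_0}^\infty e(x)x^{-1/2}dx\ge2J(d_A)-4\sqrt{x_0}\,\sigma(A).\qquad\square$$

For $0<y\le\infty$, write $\Psi_y=\Psi\wedge y$ and $\Delta_y(z\mid A)=\Psi_y(A,z)-\Psi_y(A)$. Here $(A,z)$ is the list $A$ followed by $z$.

**Lemma 3.** *The increment $\Delta_y(z\mid A)$ is nonnegative, and it does not increase when terms are added to $A$. Consequently $\Psi_y$ is subadditive, and any two lists $A=(z_j)_{j\le n}$ and $B=(w_j)_{j\le n}$ satisfy*
$$\Psi_y(B)\le\Psi_y(A)+\sum_{j\le n}\Delta_y(w_j\mid z_1,\dots,z_{j-1}).\tag{8}$$

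*Proof.* Let $h$ denote differential entropy. The observations are independent given $T$, so
$$I_{(A,z)}(\alpha)-I_A(\alpha)=I(T;O_z\mid O_A)=h(O_z\mid O_A)-h(\alpha g_z).$$
This is nonnegative, and further conditioning can only reduce it. The increments of $\sigma$ have the same two properties, by concavity of the square root. This settles the case $y=\infty$. For finite $y$, use
$$\Delta_y(z\mid A)=\Delta_\infty(z\mid A)\wedge(y-\Psi(A))_+.$$
Subadditivity and (8) follow by adding the terms of $B$ to $A$ one at a time, since $\Psi_y(B)\le\Psi_y(A,B)$. $\square$

**Lemma 4.** *Let $(x_j)$ and $(y_j)$ be nonnegative and adapted to $(\mathcal G_j)$. Suppose that $x_j$ and $y_j$ have the same conditional law given $\mathcal G_{j-1}$. Then $E(\sum x_j)^p\le C_pE(\sum y_j)^p$ for $1\le p<\infty$.*

*Proof.* See Hitczenko [10]. For $p=1$ the two expectations are equal. $\square$

We next introduce the tangent sequence. Adjoin independent uniform variables $U_j$, independent of $\mathcal E_n$. Use $U_j$ to draw a term $X_j'$ from the conditional law of $X_j$ given $\mathcal E_{j-1}$. Put $\mathcal G_j=\mathcal E_j\vee\sigma(U_1,\dots,U_j)$. Given $\mathcal G_{j-1}$, the terms $X_j$ and $X_j'$ are independent and identically distributed. Write
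$$D_j(t)=X_j(t)-X_j'(t),\qquad W_k=(X_1,X_1',\dots,X_k,X_k').$$

**Proposition 1.** *For $1\le p<\infty$,*
$$E\max_{k\le n}\Big\|\sum_{j\le k}D_j\Big\|_K^p\le C_p\,E\Lambda(W_n)^p.$$

*Proof.* Let $\mathcal H_{j-1}$ be generated by $\mathcal G_{j-1}$ and the unordered pair $\{X_j,X_j'\}$, and let $\mathcal H_n=\mathcal G_n$. Given $\mathcal H_{j-1}$, the function $D_j$ is a known function multiplied by a fair sign. Also, $\Lambda(W_j)$ is $\mathcal H_{j-1}$-measurable and nondecreasing in $j$.

For $i\in\mathbb Z$, define
$$\theta_{ij}=1_{\{2^{i-1}<\Lambda(W_j)\le2^i\}},\qquad M_i=\max_{k\le n}\Big\|\sum_{j\le k}\theta_{ij}D_j\Big\|_K.$$

**Claim 1.** $EM_i^q\le C_q2^{iq}P(\Lambda(W_n)>2^{i-1})$ *for every* $q\ge1$.

By homogeneity we may take $i=0$. The event that $l$ is the first index with $\theta_{0l}=1$ belongs to $\mathcal H_{l-1}$. Conditioning on it leaves the signs of $D_l,D_{l+1},\dots$ fair. It is therefore enough to prove $EM_0^q\le C_q$ under each such conditional probability.

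Let $A$ consist of the terms $X_j,X_j'$ with $\theta_{0j}=1$, and put $d=d_A$. Then $\Lambda(A)\le1$, so $d\le2$ and $J(d)\le1$. Let
$$f(t)=\Big(\sum_{j\le k}\theta_{0j}D_j(t)\Big)_{k\le n},$$
and write $|\cdot|_\infty$ for the maximum norm on $\mathbb C^n$. We have
$$\sum_j\theta_{0j}|D_j(s)-D_j(t)|^2\le2d(s,t)^2,\qquad\sum_j\theta_{0j}|D_j(t)|^2\le2.$$

For real conditionally symmetric differences $u_j$, the process $\exp(\beta\sum u_j-\frac{\beta^2}2\sum u_j^2)$ is a supermartingale. Apply its maximal inequality to the real and imaginary parts. For fixed $s,t,\delta$, this gives
$$P\big(|f(s)-f(t)|_\infty>x,\ d(s,t)\le\delta\big)\le4e^{-x^2/(8\delta^2)}.$$
In the same way, $P(|f(t)|_\infty>x)\le4e^{-x^2/8}$.

Put $\delta_k=2^{2-k}$ for $k\ge0$, and define
$$Q_k=\int_{3K}\int_{3K}\exp\Big(\frac{|f(s)-f(t)|_\infty^2}{16\delta_k^2}\Big)1_{\{d(s,t)\le\delta_k\}}\,ds\,dt.$$
The tail bound shows that $EQ_k\le5\lambda(3K)^2$.

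The remaining estimates are pathwise. For $t\in K$, let $f_k(t)$ be the average of $f$ over $t+B(2^{1-k})$, with $B$ as in Lemma 1. Since $B(2)=2K$, we have $|f_0(t)|_\infty\le\int_{3K}|f|_\infty$. Since $|f(s)-f(t)|_\infty\le\sqrt{2n}\,d(s,t)$, we have $f_k(t)\to f(t)$.

Two points from consecutive averaging sets lie in $3K$ and are at distance at most $\delta_k$. By Jensen's inequality and Lemma 1,
$$\exp\Big(\frac{|f_{k+1}(t)-f_k(t)|_\infty^2}{16\delta_k^2}\Big)\le N(2^{-k},d)^2Q_k\qquad\text{for all }t\in K.$$
Summing the increments, we get
$$M_0\le\int_{3K}|f|_\infty+CJ(d)+C\sum_{k\ge0}2^{-k}[\ln(1+Q_k)]^{1/2}.$$
Each of the three parts has $L_q$ norm at most $C_q$. This proves Claim 1.

Now put $R=\sup_i2^{-i/2}M_i$. Since $M_i=0$ unless $2^{i-1}<\Lambda(W_n)$,
$$\max_k\Big\|\sum_{j\le k}D_j\Big\|_K\le\sum_iM_i\le5R\,\Lambda(W_n)^{1/2}.$$
By Claim 1,
$$ER^{2p}\le C_p\sum_i2^{ip}P(\Lambda(W_n)>2^{i-1})\le C_pE\Lambda(W_n)^p.$$
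The Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 1.* (a) We have $S_k=E(\sum_{j\le k}D_j\mid\mathcal E_n)$. Jensen's inequality, Proposition 1, and Lemmas 2 and 3 give
$$EM^p\le C_pE\Lambda(W_n)^p\le C_p\big(E\Psi(X)^p+E\Psi(X')^p\big).$$
Put
$$x_j=\Delta_\infty(X_j'\mid X_1,\dots,X_{j-1}),\qquad y_j=\Delta_\infty(X_j\mid X_1,\dots,X_{j-1}).$$
These sequences satisfy the hypotheses of Lemma 4. Moreover $\sum y_j=\Psi(X)$, and (8) says that $\Psi(X')\le\Psi(X)+\sum x_j$. Hence $E\Psi(X')^p\le C_pE\Psi(X)^p$, and the first inequality follows from Lemma 2(b). The second follows from (1), applied conditionally on $X$.

(b) Take $X^*$ independent of $X$. Then $(X_1^*,\dots,X_{j-1}^*,X_j)$ and $(X_1^*,\dots,X_j^*)$ have the same law. By (8),
$$E\Psi_y(X)\le E\Psi_y(X^*)+\sum_jE\Delta_y(X_j^*\mid X_1^*,\dots,X_{j-1}^*)=2E\Psi_y(X^*).$$
Lemma 2(b) gives the first assertion. The second follows from (a) and (1).

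(c) Write $\Lambda=\Lambda(X)$ and $v=E\Lambda^2$. By (1), $\Lambda\le C\sum|\xi_j|$, so $v<\infty$. We may assume $v>0$.

Let $\tilde P$ have density $\Lambda^2/v$, and let $A$ be the list $X$ with its coefficients divided by $\Lambda$. Under $\tilde P$ we have $\Lambda(A)=1$, $\tilde E\sigma(A)^2=\bar\sigma^2/v$ and $\tilde Ed_A^2=\bar d^{\,2}/v$. By Lemma 2,
$$c\le\tilde E\Psi(A)\le v^{-1/2}\big(\bar\sigma+3J(\bar d)\big).$$
Together with (a) for $p=2$, this proves (c). $\square$

## 4. Random Fourier series for martingale differences

This section treats infinite series. For an infinite list $A$, let $A_{\le n}$ be its first $n$ terms and $A_{>n}$ the rest. We need two facts:
$$\Lambda(A)\le2\sup_n\Lambda(A_{\le n}),\qquad\text{and}\qquad\Lambda(A_{>n})\to0\ \text{ if }\Lambda(A)<\infty.\tag{9}$$
For the first, we may assume $\sigma(A)<\infty$. A finite set with mutual $d_A$-distances greater than $\epsilon$ has the same property for $d_{A_{\le n}}$ when $n$ is large. So $N(\epsilon,d_A)\le\sup_nN(\epsilon/2,d_{A_{\le n}})$, and monotone convergence applies. The second fact follows from $J(d_{A_{>n}})\le J(2\sigma(A_{>n}),d_A)$.

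**Theorem 3.** *Let $X=((\xi_j,\chi_j))_{j\ge1}$ be adapted, with $E\sup_j|\xi_j|<\infty$.*

*(a) The series $\sum_j(X_j-E_{j-1}X_j)$ converges uniformly on $K$ almost surely on the event $\{\Lambda(X)<\infty\}$.*

*(b) Let the $X_j^*$ be independent, with $X_j^*$ distributed as $X_j$. If $\sum r_jX_j^*$ converges uniformly on $K$ almost surely, then so does $\sum_j(X_j-E_{j-1}X_j)$.*

*Proof.* (a) Fix $y$ and stop at $\tau$ as in Section 2. By (2) and (9), $E\Lambda(X^\tau)<\infty$. Theorem 1(a), (9) and dominated convergence give
$$E\sup_{k>n}\|S_{k\wedge\tau}-S_{n\wedge\tau}\|_K\le C\,E\Lambda(X^\tau_{>n})\to0.$$
So the stopped series converges uniformly almost surely. It agrees with the original series on $\{\Lambda(X)\le y\}$. Let $y\to\infty$.

(b) By Fubini's theorem and the Marcus–Pisier theorem, $\Lambda(X^*)<\infty$ almost surely. Theorem 1(b) and (9) give
$$P(\Lambda(X)=\infty)\le Cy^{-1}E(\Lambda(X^*)\wedge y).$$
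The right side tends to $0$ as $y\to\infty$, and (a) applies. $\square$

By part (b), every sufficient condition for independent symmetric terms also applies to martingale differences with $E\sup|\xi_j|<\infty$. This includes the conditions of [17] and [22, Chapter 7]. Under the moment assumptions of Marcus and Pisier there is also a converse.

**Theorem 4.** *Let $A=((a_j,\chi_j))_{j\ge1}$ be nonrandom. Let $(\xi_j)$ be real or complex martingale differences with $E|\xi_j|^2\le1$ and $E|\xi_j|\ge b>0$ for all $j$. Put $F_n=\sum_{j\le n}a_j\xi_j\chi_j$. Then*
$$cb^3\Lambda(A_{\le n})\le E\|F_n\|_K\le\Big(E\max_{k\le n}\|F_k\|_K^2\Big)^{1/2}\le C\Lambda(A_{\le n}).\tag{10}$$
*The series $\sum a_j\xi_j\chi_j$ converges uniformly on $K$ almost surely if and only if $\Lambda(A)<\infty$. If $\Lambda(A)=\infty$, then $P(\sup_n\|F_n\|_K=\infty)\ge cb^6$.*

*Proof.* The upper bound in (10) is Theorem 1(c). The difficulty in the lower bound is that the conditional law of $\xi_j$ may be degenerate on an event chosen by the past. We make this event rare by adding independent copies, and then use the upper bound to remove it.

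**Claim 2.** *Let $\zeta$ be a centered complex variable with $E(\operatorname{Re}\bar\theta\zeta)_+\ge\eta$ whenever $|\theta|=1$. Then $E\phi(\zeta)\ge\frac12(\phi(\eta)+\phi(-\eta))$ for every convex Lipschitz function $\phi$ on $\mathbb C$.*

Consider the set of all values $E\zeta h$, where $h$ is a random variable with $0\le h\le1$. This set is compact and convex, and its support function is $E(\operatorname{Re}\bar\theta\zeta)_+$. It therefore contains $\eta$, say $\eta=E\zeta h$. Then $-\eta=E\zeta(1-h)$.

After subtracting an affine function, we may assume $\phi\ge0=\phi(0)$. Convexity gives $\phi(\eta)\le Eh\phi(\zeta)$ and $\phi(-\eta)\le E(1-h)\phi(\zeta)$. Adding these proves Claim 2.

Let $u_j$ be whichever of $E_{j-1}[\xi_j1_{\{\operatorname{Re}\xi_j>0\}}]$ and $E_{j-1}[\xi_j1_{\{\operatorname{Im}\xi_j>0\}}]$ has the larger modulus. Since $E_{j-1}\xi_j=0$,
$$|u_j|\ge\tfrac14E_{j-1}|\xi_j|,\qquad E_{j-1}(\operatorname{Re}\bar\theta\xi_j)_+\ge|\operatorname{Re}\bar\theta u_j|\quad\text{for all }\theta.$$
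The Cauchy–Schwarz inequality gives $P(E_{j-1}|\xi_j|\ge b/2)\ge b^2/4$. Hence $P(|u_j|\ge b/8)\ge b^2/4$.

Take $m$ independent copies $(\xi_j^{(l)})_j$, together with their filtrations. Take also independent variables $\omega_1,\dots,\omega_m$, uniform on the unit circle. Work in the joint filtration, with the $\omega_l$ revealed at time $0$ and $r_j$ revealed at time $j$. Put $\zeta_j=\sum_l\omega_l\xi_j^{(l)}$. By conditional independence and Jensen's inequality,
$$E_{j-1}(\operatorname{Re}\bar\theta\zeta_j)_+\ge\max_{l\le m}\big|\operatorname{Re}\bar\theta\omega_lu_j^{(l)}\big|.$$

Among the vectors $\omega_lu_j^{(l)}$ of modulus at least $b/8$, look for one within angle $\pi/8$ of the real axis and one within angle $\pi/8$ of the imaginary axis. Let $\delta_j=0$ if both exist, and $\delta_j=1$ otherwise. Then $\delta_j$ is predictable. The $m$ vectors are independent and rotation invariant, so
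$$E\delta_j\le2e^{-mb^2/16}.$$
On $\{\delta_j=0\}$, the conditional law of $\zeta_j$ satisfies the hypothesis of Claim 2 with $\eta=b/24$, because $\cos(3\pi/8)>1/3$.

Put $\tilde\zeta_j=\zeta_j+\eta\delta_jr_j$. Almost surely, for all convex Lipschitz $\phi$,
$$E_{j-1}\phi(\tilde\zeta_j)\ge\tfrac12\big(\phi(\eta)+\phi(-\eta)\big).$$
On $\{\delta_j=0\}$ this is Claim 2, and on $\{\delta_j=1\}$ it is Jensen's inequality. Replace $\tilde\zeta_n,\tilde\zeta_{n-1},\dots,\tilde\zeta_1$ in turn by $\eta$ times new independent signs. No replacement increases the expected norm. Thus, by (1),
$$E\Big\|\sum_{j\le n}a_j\tilde\zeta_j\chi_j\Big\|_K\ge c\eta\Lambda(A_{\le n}).$$

On the other hand, the $\delta_jr_j$ are martingale differences. By the triangle inequality and Theorem 1(c), the left side is at most
$$mE\|F_n\|_K+C\eta e^{-mb^2/32}\Lambda(A_{\le n}).$$
Taking $m=\lceil C'b^{-2}\rceil$ with $C'$ large enough proves (10).

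If $\Lambda(A)<\infty$, then the upper bound in (10) applied to tails, together with (9), gives almost sure uniform convergence. If $\Lambda(A)=\infty$, then $\Lambda(A_{\le n})\to\infty$ by (9). By (10) and the Paley–Zygmund inequality,
$$P\big(\|F_n\|_K\ge cb^3\Lambda(A_{\le n})\big)\ge cb^6.$$
Hence infinitely many of these events occur with probability at least $cb^6$. $\square$

The sufficiency part extends beyond martingale differences under a projective condition.

**Corollary 2.** *Let $(Y_j)_{j\ge1}$ be square integrable complex variables adapted to $(\mathcal E_j)_{j\in\mathbb Z}$, with $E(Y_j\mid\mathcal E_{-\infty})=0$ and*
$$\Theta:=\sum_{k\ge0}\sup_j\big(E|E_{j-k}Y_j-E_{j-k-1}Y_j|^2\big)^{1/2}<\infty.$$
*If $A=((a_j,\chi_j))_{j\ge1}$ is nonrandom and $\Lambda(A)<\infty$, then $\sum a_jY_j\chi_j$ converges uniformly on $K$ almost surely.*

*Proof.* In $L_2$ we have $Y_j=\sum_k(E_{j-k}Y_j-E_{j-k-1}Y_j)$. For fixed $k$, the summands are martingale differences in $j$. Theorem 1(c) and Minkowski's inequality give
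$$E\sup_{m>n}\Big\|\sum_{n<j\le m}a_jY_j\chi_j\Big\|_K^2\le C\Theta^2\Lambda(A_{>n})^2.$$
This tends to zero by (9). $\square$

**Remark 2.** Theorem 3(a) has no converse in general. For $l\ge2$, put $c_l=1/(l\ln^2l)$ and $m_l=\lfloor\log_2l\rfloor$. Using independent signs $r'_{li}$, define the martingales $w_{lk}=\prod_{i\le k}(1+r'_{li})$. List consecutively the blocks of terms
$$c_l(w_{lk}-w_{l,k-1})e^{i3^lt},\qquad1\le k\le m_l.$$

The block sums converge absolutely almost surely, since $E|w_{lm_l}-1|\le2$. The partial sums within block $l$ are at most $1/\ln^2l$ in modulus. So the martingale series converges uniformly.

After new independent signs are attached, the block coefficients are independent and uniformly bounded. Their expected moduli are at least $c_lE\max_{k\le m_l}w_{l,k-1}\ge c_lm_l/2$. Since $\sum c_lm_l=\infty$, the sum of the moduli is almost surely infinite. The set $\{3^l\}$ is a Sidon set, so the symmetrized series is unbounded. Hence $\Lambda(X)=\infty$ almost surely.

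On $G=\mathbb R$ with $K=[-\pi,\pi]$, adding $2^{-j}$ to the $j$th frequency gives the same example with distinct characters. We do not know whether the converse of Theorem 3(a) holds for martingale difference coefficients when $K=G$ is compact and the characters are distinct and nonrandom.
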